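# Effective sample size and BIC for right-censored models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuning parameter of a censored adaptive LASSO estimator is usually chosen by a BIC-type criterion, with the number of observations or of observed failures as sample size. For the median, quantile, expectile and least squares losses, we give a necessary and sufficient condition on the censoring for these criteria to be selection consistent. The condition fails when the censoring is uniform and ends inside the support of the failure time. BIC then behaves like AIC, and we find the limit law of the number of false non-zeros. On massive data split into $K$ groups, any vote with threshold $o(K)$ then retains all the variables. Consistency is restored by Kish's effective sample size of the Kaplan–Meier weights. We also prove that Kaplan–Meier integrals satisfy a Hoeffding inequality with this sample size, for all continuous failure and censoring distributions.

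**Keywords:** right-censoring, Kaplan–Meier weights, adaptive LASSO, BIC criterion, effective sample size, massive data.

## 1 Introduction

A right-censored linear model can be fitted by giving each observed failure a Kaplan–Meier weight, and its variables can be selected with the adaptive LASSO penalty of Zou (2006). Shows et al. (2010) did this for the median loss, Wang and Song (2011) for least squares (LS), and Tang et al. (2012) for composite quantiles. Su et al. (2023) treat LS on massive data. Ciuperca (2025) fits median, quantile, expectile or LS estimators on $K$ groups and retains the variables chosen by more than $w=O(K^{1/2})$ groups, a vote of the kind used by Chen and Xie (2014). That paper tunes the penalty by a BIC-type criterion and compares two sample sizes in it by simulation: the number $n$ of observations and the number $\nu$ of observed failures.

We ask which sample size the criterion should contain. The existing theory assumes conditions, such as bounded weights or the integrability condition of Stute (1996), under which the estimators converge at rate $n^{-1/2}$. Any multiple of $n$ then works, as in Wang and Leng (2007). But the comparison in Ciuperca (2025) is run under uniform censoring, where the weights have infinite variance and these conditions fail.

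In general, neither $n$ nor $\nu$ is right. Let $F$ be the distribution function of the failure time and $G$ the survival function of the censoring time. For bounded scores, and under regularity conditions on the regression model, both criteria are consistent if and only if
$$\int_{\{G\ge 1/x\}}\frac{dF}{G}=o(\log x),\qquad x\to\infty .$$
Uniform censoring lies exactly at the boundary, since the variance is inflated by the same factor $\log n$ that BIC puts in its penalty. We obtain the limit law of the selected model in this case, and the critical threshold of the vote. We then give criteria which remain consistent under arbitrarily heavy censoring.

The use of $\nu$ in BIC comes from Volinsky and Raftery (2000), who consider likelihood methods. The effective sample size of a weighted sample is due to Kish (1965), and Lumley and Scott (2015) correct BIC for design effects in surveys. It is known that the Kaplan–Meier estimator can converge slowly when $\int dF/G$ diverges (Chen and Lo, 1997), but we know of no study of what this does to model selection.

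Our corrected criterion rests on a finite-sample inequality. Among earlier ones, that of Bitouzé et al. (1999) bounds the error of the survival curve multiplied by $G$. Cui and Papanicolaou (2026) and Musta and Patilea (2026) also bound the survival curve. The closest result is Goldberg (2019), whose Hoeffding inequalities for Kaplan–Meier integrals require a positive probability of being at risk at the end of follow-up and deteriorate with its inverse. Our inequality has no positivity or integrability condition on $G$, and for bounded functions its width is computed from the data.

Section 2 sets out the model. Section 3 defines the effective sample size and states the inequality. Section 4 contains the selection results, Section 5 gives examples, and all proofs are in Section 6.

## 2 Model and assumptions

We write $c$ for positive constants that may change from line to line. Consider the accelerated failure time model
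$$\log T_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\mathbb R^p$ and $p$ fixed. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1_{T_i\le C_i}$.

**(A1)** The $(T_i,C_i,X_i)$ are i.i.d., $C>0$ is independent of $(T,X)$, the laws of $T$ and $C$ are continuous, and $\mathbb P(\delta=1)>0$.

Put $S=1-F$, $G(t)=\mathbb P(C>t)$, $H=SG$ and $B=\inf\{t:H(t)=0\}\le\infty$. Follow-up is *sufficient* if $F(B)=1$. Let $R(t)=\#\{i:Y_i\ge t\}$ and $Y_{(n)}=\max_i Y_i$. The Kaplan–Meier estimators $\hat S,\hat G$ of $S,G$ satisfy $\hat S(t-)\hat G(t-)=R(t)/n$. The weights
$$W_i=\frac{\delta_i}{n\hat G(Y_i-)}$$
are the jumps of $1-\hat S$. Let $\mathcal G$ be the $\sigma$-field generated by all the $(Y_i,\delta_i)$, and write
$$\mu_n(\phi)=\sum_iW_i\,\phi(Y_i,X_i),\qquad \mu(\phi)=\mathbb E[\phi(T,X);\,T<B].$$

The loss is either the quantile loss $\rho(u)=u(\tau-1_{u<0})$ or the expectile loss $\rho(u)=|\tau-1_{u<0}|u^2$, with $\tau\in(0,1)$. The value $\tau=1/2$ gives the median and LS methods. With $\rho'$ the right derivative, put
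$$\ell_\beta(t,x)=\rho(\log t-x^\top\beta),\quad \psi_\beta(t,x)=-\rho'(\log t-x^\top\beta)\,x,\quad L_n(\beta)=\mu_n(\ell_\beta),\quad L(\beta)=\mu(\ell_\beta).$$
The size of the score at late times is measured by $s\equiv1$ for the quantile loss and by $s(t)=\max(1,\log t)$ for the expectile loss. If $B<\infty$, one may take $s\equiv1$ for both.

**(A2)** $L$ is finite and has a minimizer $\beta^*$ with $L(\beta^*+u)=L^*+\frac12u^\top Du+o(\|u\|^2)$, where $L^*>0$ and $D$ is positive definite.

**(A3)** Let $\Psi=\sup_{\|\beta-\beta^*\|\le1}\|\psi_\beta\|$. For some $t_0>0$ with $F(t_0)<F(B)$, we have $\mathbb E[\Psi^2;T\le t_0]<\infty$ and $\mathbb E[\Psi^4\mid T=t]\le c\,s(t)^4$ on $(t_0,B)$.

The finiteness of $L(0)$ gives $\mu(s)<\infty$. The set to be selected is $\mathcal A=\{j:\beta_j^*\ne0\}$, and we suppose $q=|\mathcal A^c|\ge1$. Some results use two more assumptions.

**(A4)** On a fixed ball around $\beta^*$, the function $\bar\ell(t,\beta)=\mathbb E[\ell_\beta\mid T=t]$ is $C^2$ in $\beta$, with Hessian bounded by a $\mu$-integrable function of $t$. Moreover $\Delta_\eta=\sup_{\|\beta-\beta^*\|\le\eta}\|\psi_\beta-\psi_{\beta^*}\|$ satisfies, as $\eta\to0$,
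$$\mathbb E[\Delta_\eta^2;T\le t_0]+\sup_{t_0<t<B}\mathbb E[\Delta_\eta^2\mid T=t]/s(t)^2\to0 .$$

**(A5)** For $j\in\mathcal A^c$ and $t\in(t_0,B)$, $\ \mathrm{Var}[(D^{-1}\psi_{\beta^*})_j\mid T=t]\ge s(t)^2/c$.

Assumptions (A2)–(A5) involve the censoring law only through $B$. For LS, (A4) follows from (A3). For all four methods, (A3) and (A4) hold in the following standard setting: $\beta^*\neq0$; $\varepsilon$ is independent of $X$, with finite variance and a bounded, positive, continuous density; and $X$ has a continuous, compactly supported density. If $B<\infty$, $X$ may instead be Gaussian.

If follow-up is sufficient and $\mathbb E[\rho'(\varepsilon)\mid X]=0$, then $\beta^*=\beta^0$. Otherwise the two vectors can differ and still have the same support. For instance, if $X$ is centred Gaussian and independent of $\varepsilon$, then $\beta^*$ is a multiple of $\beta^0$, by the Jensen argument of Li and Duan (1989). When this multiple is not zero, the design also satisfies
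$$\mathbb E[X_{\mathcal A^c}\mid X_{\mathcal A},T]=\Pi X_{\mathcal A}\quad\text{for some matrix }\Pi. \tag{1}$$

Let $\tilde\beta_n$ minimize $L_n$. For $\lambda\ge0$, a censored adaptive LASSO estimator minimizes
$$L_n(\beta)+\frac\lambda n\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_{n,j}|}, \tag{2}$$
with $\beta_j=0$ imposed if $\tilde\beta_{n,j}=0$. Among all solutions of (2), for all $\lambda\ge0$, let $\hat\beta_n$ minimize
$$\frac{L_n(\beta)}{L_n(\tilde\beta_n)}+a_n\,\#\{j:\beta_j\neq0\}. \tag{3}$$
The penalty $a_n$ is $\mathcal G$-measurable, and ties are broken measurably. Let $\hat{\mathcal A}_n$ be the support of $\hat\beta_n$. The criterion is *consistent* if $\mathbb P(\hat{\mathcal A}_n=\mathcal A)\to1$. It is of *BIC type* if
$$na_n/\log n\to\alpha\in(0,\infty)\quad\text{in probability}. \tag{4}$$
The criteria of Ciuperca (2025) are $a_n=(\log n)/n$, with $\alpha=1$, and $a_n=(\log\nu)/\nu$, with $\alpha=1/\mathbb P(\delta=1)$.

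For massive data, take groups $\mathcal U_k=\{k,K+k,\dots,(N-1)K+k\}$ of size $N=n/K$. Every group applies the same rule (2)–(3), with $N$ in place of $n$ and weights $\delta_i/(N\hat G(Y_i-))$, where $\hat G$ is computed on the full data. This gives sets $\hat{\mathcal A}^{(k)}_n$, and the aggregated set is
$$\check{\mathcal A}_n=\big\{j:\ \#\{k:j\in\hat{\mathcal A}_n^{(k)}\}>w\big\}.$$

## 3 Effective sample size

Define
$$V_n=\sum_iW_i^2s(Y_i)^2,\qquad V_n^+=V_n+\Big(1-\sum_iW_i\Big)^2s(Y_{(n)})^2,$$
$$m_n=\Big(\sum_iW_i\Big)^2\Big/V_n,\qquad m_n^+=1/V_n^+ .$$
For $s\equiv1$, $m_n$ is Kish's effective sample size, and $m_n\le\nu\le n$. The number $m_n^+$ is the same formula with the mass $\hat S(Y_{(n)})$, which the Kaplan–Meier estimator leaves unassigned, counted as one more weight. Without censoring both equal $n$.

We use the tail condition
$$\mathbb E[s(T)\mid T>t]\le c_s\,s(t),\qquad 0\le t<B. \tag{5}$$
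For $s\equiv1$ it always holds, with $c_s=1$. For $s(t)=\max(1,\log t)$ it holds, for example, if $X$ is bounded and $\varepsilon$ is independent of $X$ with a log-concave density.

**Theorem 1.** *Assume (A1) and (5), and let $|\phi(t,x)|\le s(t)$. For all $n\ge1$ and $r>0$,*
$$\mathbb P\left(\big|\mu_n(\phi)-\mathbb E\phi(T,X)\big|>12\,c_s\sqrt{\frac r{m_n^+}}\right)\le7e^{-r/48}.$$

For $|\phi|\le1$ this is Hoeffding's inequality with $m_n^+$ in place of $n$, up to absolute constants which we have not optimized. The target is the full expectation. If follow-up is insufficient, the inequality still holds and $m_n^+$ stays bounded.

## 4 Choice of $\lambda_n$ by BIC-type criteria

The weights enter through $\zeta=\delta s(Y)/G(Y)$ and the functions
$$U(x)=\mathbb E[\zeta^2;\zeta\le x]=\int_{\{s/G\le x\}}\frac{s^2}{G}\,dF,\qquad J(x)=\mathbb E[\zeta;\zeta>x].$$

### 4.1 The sample sizes $n$ and $\nu$

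The usual finite-variance assumption says that $U$ is bounded. The exact condition for BIC is weaker, and it is the same for $n$ and for $\nu$.

**Theorem 2.** *Assume (A1)–(A3) and (4).*

*(i) If $U(x)=o(\log x)$, the criterion is consistent.*

*(ii) Assume also (A4) and (A5). If $\limsup_{x\to\infty} U(x)/\log x>0$, then $\limsup_n\mathbb P(j\in\hat{\mathcal A}_n)>0$ for every $j\in\mathcal A^c$.*

### 4.2 The critical case

Let $s\equiv1$ and $G(B)=0$. If $T$ and $C$ have densities $f$ and $g$ with $f/g\to\kappa$ at $B$, then $U(x)/\log x\to\kappa$, because $dF/G=(f/g)\,d(-\log G)$ near $B$. For $C$ uniform on $[0,c_1]$ and $f(c_1-)>0$, this gives $\kappa=c_1f(c_1-)>0$. The next theorem describes the selected model in such cases.

**Theorem 3.** *Assume (A1)–(A4), (4) and $U(x)/\log x\to\kappa\in(0,\infty)$. Let the $X_j$, $j\in\mathcal A^c$, be i.i.d., symmetric and independent of $(T,X_{\mathcal A})$. For such $j$, put $d=D_{jj}$ and suppose that $\mathbb E[\psi_{\beta^*,j}^2\mid T=t]/s(t)^2\to\sigma^2>0$ as $t\uparrow B$. Set*
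$$\theta=\frac{\kappa\sigma^2}{4\alpha dL^*}.$$
*Let $\chi_1>\dots>\chi_q$ be the ordered squares of $q$ independent $\mathcal N(0,\theta)$ variables, and $\chi_{q+1}=0$. Let $k^*$ be the almost surely unique minimizer over $k\in\{0,\dots,q\}$ of*
$$\Phi_k=k+\sum_{j\le k}\frac{\chi_{k+1}^2}{\chi_j}+\sum_{j>k}\chi_j .$$
*Then $\mathbb P(\mathcal A\subset\hat{\mathcal A}_n)\to1$, and $|\hat{\mathcal A}_n\setminus\mathcal A|$ converges in law to $k^*$. For every $j\in\mathcal A^c$,*
$$\mathbb P(j\in\hat{\mathcal A}_n)\to\pi:=\mathbb E[k^*]/q\in(0,1).$$
*For $q=1$, $\pi=\mathbb P(\chi^2(1)>1/\theta)$.*

### 4.3 Criteria based on the effective sample size

We keep the form of the BIC penalty and change only the sample size.

**Theorem 4.** *Assume (A1)–(A3). The criterion is consistent in each of the following cases.*

*(i) $a_n=(\log m_n^+)/m_n^+$, follow-up is sufficient, $X$ is bounded and (5) holds.*

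*(ii) $a_n=(\log m_n)/m_n$ and $J(x)=O(U(x)/x)$.*

*(iii) $a_n=(\log m_n)/m_n$, and (A4) and (1) hold.*

In (i) and (iii), $G$ may decrease arbitrarily fast. Case (ii) needs neither sufficient follow-up nor (1). It includes the finite-variance case and every $U$ that is regularly varying with index less than one, hence uniform censoring. We make no claim for insufficient follow-up outside (ii) and (iii).

### 4.4 The aggregated selection

A vote can remove the errors of the groups or accumulate them, depending on its threshold.

**Theorem 5.** *Let $K\to\infty$ and $K=o(n)$.*

*(i) Assume (A1)–(A5) and $\liminf_{x\to\infty} U(x)/\log x>0$. If the groups use a criterion of BIC type and $w=o(K)$, then $\mathbb P(\check{\mathcal A}_n=\{1,\dots,p\})\to1$.*

*(ii) Under the assumptions of Theorem 3, let $w/K\to\omega<1$. With probability tending to one, $\check{\mathcal A}_n=\mathcal A$ if $\omega>\pi$, and $\check{\mathcal A}_n=\{1,\dots,p\}$ if $\omega<\pi$.*

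*(iii) In cases (ii) and (iii) of Theorem 4, let each group use the effective sample size of its own weights. If $w/K\to\omega\in(0,1)$, then $\mathbb P(\check{\mathcal A}_n=\mathcal A)\to1$. The same holds in case (i) if each group computes its own Kaplan–Meier estimator.*

## 5 Examples

### 5.1 Uniform censoring

Let $T$ be uniform on $[0,1]$ and $C$ uniform on $[0,c_1]$. Fit LS with $X=(1,X_2)$, where $X_2$ is bounded, symmetric, independent of $T$ and of unit variance. For $c_1>1$ the weights are bounded and BIC is consistent. For $c_1\le1$,
$$\beta^*=(\log c_1-1,\,0),\qquad L^*=c_1/2,\qquad d=\kappa=c_1,\qquad\sigma^2=1,\qquad \mathbb P(\delta=1)=c_1/2,$$
so $\theta=1/(2\alpha c_1)$. Theorems 2–4 give the following limits for the probability of selecting $X_2$.

| $c_1$ | censoring rate | size $n$ | size $\nu$ | size $m_n$ |
|---|---|---|---|---|
| $>1$ | below 50% | 0 | 0 | 0 |
| $1$ | 50% | 0.157 | 0.046 | 0 |
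| $1/2$ | 75% | 0.317 | 0.046 | 0 |
| $1/5$ | 90% | 0.527 | 0.046 | 0 |

At $c_1=1$, follow-up is sufficient and BIC has the limiting error $\mathbb P(\chi^2(1)>2)$ that AIC has on uncensored data. At $c_1=1/5$, even a majority vote of groups using the penalty $(\log N)/N$ fails.

These results do not contradict the tables of Ciuperca (2025), where $\lambda$ is restricted to a finite grid between $n^{0.4}$ and $n^{0.5}$. Under uniform censoring every point of that grid selects $\mathcal A$ consistently, by Lemma 3(a) and the proof of Lemma 4(b). The grid then protects against overfitting, whatever the criterion. The harmful values in Theorem 3 are of order $\log n$.

### 5.2 Proportional hazards

Let $G=S^b$, so that the censoring rate is $b/(1+b)$, and use the median or quantile method. Then $J(x)=x^{-1/b}$ and $U(x)=\int_{x^{-1/b}}^1u^{-b}du$. This is bounded for $b<1$, equals $\log x$ for $b=1$, and has order $x^{1-1/b}$ for $b>1$. Under (A1)–(A5), BIC is therefore consistent exactly when the censoring rate is below 50%. Theorem 4(ii) applies for every $b$.

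## 6 Proofs

We use the following standard facts.

- **Bernstein's inequality** (van de Geer, 1995, Lemma 2.1). A martingale $Z$ starting at 0, with jumps bounded by $b$ and $\langle Z\rangle\le v$, satisfies $\mathbb P(\sup|Z|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$.
- **Lenglart's inequality.** A locally square integrable martingale starting at 0 satisfies $\mathbb P(\sup|Z|\ge x)\le v/x^2+\mathbb P(\langle Z\rangle_\infty\ge v)$.
- **Chernoff's bound.** A sum of independent variables in $[0,b]$, with total mean $v$, is at least $v/2$ with probability at least $1-e^{-v/(8b)}$.
- **The convexity lemma** (Pollard, 1991). If random convex functions converge pointwise in probability to a finite deterministic function, they converge uniformly on compact sets. Their minimizers converge if the limit has a unique minimizer.

### 6.1 Kaplan–Meier weights

Let $d\Lambda=dF/S$. Use the filtration which reveals the failures and censorings up to time $t$, and reveals $X_i$ only at an observed failure. The point process of the $(Y_i,X_i)$ with $\delta_i=1$ has compensator $R(u)\,d\Lambda(u)\,\mathbb P(X\in dx\mid T=u)$. Let $\mathcal M$ be the compensated process.

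**Lemma 1.** *Assume (A1).*

*(a) Let $0<\epsilon\le1/2$ and $nH(t_r)=r>0$. With probability at least $1-4e^{-\epsilon^2r/12}$, both $R/(nH)$ and $\hat S/S$ stay in $[1-\epsilon,1+\epsilon]$ on $[0,t_r]$. On this event,*
$$\frac{1-\epsilon}{1+\epsilon}\le \frac{G(t)}{\hat G(t-)}\le\frac{1+\epsilon}{1-\epsilon},\qquad t\le t_r.$$

*(b) $\displaystyle\Gamma_n:=\sup_{t\le Y_{(n)}}\max\Big\{\frac{\hat S(t-)}{S(t)},\frac{\hat G(t-)}{G(t)},\frac{G(t)}{\hat G(t-)}\Big\}=O_{\mathbb P}(1)$.*

Part (b) is due to Gill (1980) and Zhou (1991).

**Proof.** (a) The process $R(t+)/(nH(t))$ is a martingale. Doob's inequality for its exponentials and the binomial Chernoff bounds show that it leaves the interval with probability at most $2e^{-\epsilon^2r/3}$. For $t\le Y_{(n)}$,
$$\frac{\hat S(t)}{S(t)}-1=-\int_0^t\frac{\hat S(u-)}{S(u)R(u)}\,\mathcal M(du,\mathbb R^p).$$
Multiply the integrand by the predictable indicator of $\{\hat S(u-)\le\frac32S(u),\ R(u)\ge\frac12nH(u)\}$. On $[0,t_r]$ the new martingale has jumps at most $3/r$. Since $d\Lambda\le-dH/H$, its predictable variation is at most $\frac9{2n}\int_0^{t_r}d\Lambda/H\le\frac9{2r}$.

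By Bernstein's inequality, it stays in $(-\epsilon,\epsilon)$ with probability at least $1-2e^{-\epsilon^2r/12}$. On both good events it equals $\hat S/S-1$ up to and including the first time that $\hat S/S$ reaches $3/2$. Hence no such time occurs in $[0,t_r]$. The last claim follows from
$$\frac{G(t)}{\hat G(t-)}=\frac{\hat S(t-)}{S(t)}\cdot\frac{nH(t)}{R(t)}. \tag{6}$$

(b) Stopped at $Y_{(n)}$, the ratios $\hat S/S$ and $\hat G/G$ are nonnegative supermartingales, so their suprema are $O_{\mathbb P}(1)$. So is $\sup_{t\le Y_{(n)}}nH(t)/R(t)$, by the linear bounds for the uniform empirical distribution function (Shorack and Wellner, 1986, Chapter 10). Now use (6). ∎

For integrable $\phi$, put $\bar\phi(t)=\mathbb E[\phi\mid T>t]$ and
$$Z(t)=\sum_{Y_i\le t}W_i\phi(Y_i,X_i)+\hat S(t)\bar\phi(t)-\mathbb E\phi,\qquad t\le Y_{(n)}.$$
We have $d\bar\phi(t)=(\bar\phi(t)-\mathbb E[\phi\mid T=t])\,d\Lambda(t)$. Integration by parts gives the following representation, of the type used by Akritas (2000):
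$$Z(t)=\int_0^t\!\!\int\frac{\phi(u,x)-\bar\phi(u)}{n\hat G(u-)}\,\mathcal M(du,dx).$$
Consequently
$$\langle Z\rangle(t)=\frac1n\int_0^t\frac{\hat S(u-)}{S(u)}\,\frac{\mathbb E[(\phi-\bar\phi(u))^2\mid T=u]}{\hat G(u-)}\,dF(u). \tag{7}$$

**Proof of Theorem 1.** The masses $W_1,\dots,W_n,\hat S(Y_{(n)})$ sum to one. The last is nonzero only if the largest observation is censored, so at most one nonzero mass is attached to each observation.

If $r\ge n$, Cauchy–Schwarz gives $|\mu_n(\phi)|\le\sqrt{nV_n^+}$ and $|\mathbb E\phi|\le c_s\le c_s\sqrt{nV_n^+}$, and the claim follows.

Let $r<n$. We cut the time axis at a point $t_r$ with $nH(t_r)=r$, so that the cut depends on the confidence level. Define the deterministic numbers
$$b=\frac{s(t_r)}{nG(t_r)}=\frac{s(t_r)S(t_r)}r,\qquad v_1=\frac1n\int_0^{t_r}\frac{s^2}G\,dF,\qquad v=\max(v_1,rb^2).$$
Let $E$ be the event of Lemma 1(a) with $\epsilon=1/2$. On $E$ we have $t_r\le Y_{(n)}$ and
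$$\mu_n(\phi)-\mathbb E\phi=Z(t_r)-\hat S(t_r)\bar\phi(t_r)+\sum_{Y_i>t_r}W_i\phi(Y_i,X_i). \tag{8}$$

*Step 1: the three terms of (8).* We have $|\phi-\bar\phi|\le2c_ss$. Multiply the integrand of $Z$ by the predictable indicator of $\{\hat S(u-)\le\frac32S(u),\ G(u)\le3\hat G(u-)\}$. This does not change $Z(t_r)$ on $E$. On $[0,t_r]$ the new martingale has jumps at most $6c_sb$ and, by (7), variation at most $18c_s^2v$. Since $b\sqrt{rv}\le v$, Bernstein's inequality gives
$$\mathbb P\big(E,\ |Z(t_r)|>c_s\sqrt{rv}\big)\le2e^{-r/48}.$$
On $E$, the second term of (8) has modulus at most $\frac32c_srb\le\frac32c_s\sqrt{rv}$. The third has at most $3r/2$ summands, so its modulus is at most $\sqrt{3rV_n^+/2}$.

*Step 2: comparison of $v$ with $V_n^+$.* On $E$, at most $3r/2$ nonzero masses lie beyond $t_r$, and they sum to $\hat S(t_r)\ge S(t_r)/2$. By Cauchy–Schwarz,
$$V_n^+\ge \frac{s(t_r)^2S(t_r)^2}{6r}=\frac{rb^2}6 .$$
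Suppose $v_1>rb^2$. The sum $\sum_{Y_i\le t_r}(\zeta_i/n)^2$ has mean $v_1$ and independent terms in $[0,b^2]$. It is therefore at least $v_1/2$ with probability at least $1-e^{-r/8}$. On $E$, $V_n^+$ is at least one ninth of this sum. In both cases $v\le18V_n^+$.

Outside an event of probability at most $7e^{-r/48}$, the modulus of (8) is thus at most
$$\big(\tfrac52\sqrt{18}\,c_s+\sqrt{3/2}\big)\sqrt{rV_n^+}\le12c_s\sqrt{rV_n^+}. \qquad∎$$

From now on we work in one group of size $N\to\infty$, with weights $W_i=\delta_i/(N\hat G(Y_i-))$. The full database is the case $N=n$. We write $\mu_N,L_N,V,m,a,\tilde\beta,\hat\beta,\hat{\mathcal A}$ for the quantities of this group. Limits of random variables are in probability.

Fix $x_0\ge s(t_0)/G(t_0)$ with $U(x_0)>0$, and put
$$e_N=\inf_{x\ge x_0}\big\{\sqrt{U(x)/N}+J(x)\big\}.$$
Then $e_N\to0$.

**Lemma 2.** *Assume (A1)–(A3), and let $\phi_N$ be deterministic functions.*

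*(a) If $\mu(|\phi|)<\infty$, then $\mu_N(\phi)\to\mu(\phi)$. Also $V\to0$ and $1/N=O_{\mathbb P}(V)$.*

*(b) $(\mu_N-\mu)(\phi_N)=O_{\mathbb P}\big(\sqrt{\mu(\phi_N^2/G)/N}\big)$.*

*(c) If $|\phi_N|\le\Psi$, then $(\mu_N-\mu)(\phi_N)=O_{\mathbb P}(e_N)$.*

For $N=n$, the first claim is due to Stute (1993).

**Proof.** (a) On $\{Y_i\le t\}$, with $t<B$, use Lemma 1(a) and the law of large numbers. The remaining terms are bounded by $\Gamma_n$ times a variable of mean $\mathbb E[|\phi|;t<T<B]$, which vanishes as $t\uparrow B$. Since $\mathbb E\zeta<\infty$, we have $V\le\Gamma_n^2N^{-2}\sum\zeta_i^2\to0$. Finally $V\ge(\sum W_i)^2/N$.

(b) Write $\phi=\phi_N$ and set $\phi=0$ for $t\ge B$. As in Efron and Johnstone (1990), differentiating $S\bar\phi^2$ gives
$$\mathbb E[(\phi-\bar\phi(T))^2;T>t]=\mathbb E[\phi^2;T>t]-S(t)\bar\phi(t)^2 .$$
Since $1/G$ is nondecreasing, it follows that $\mu((\phi-\bar\phi)^2/G)\le\mu(\phi^2/G)$.

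For $N=n$ the error is $Z(Y_{(n)})-\hat S(Y_{(n)})\bar\phi(Y_{(n)})$. By (7), $\langle Z\rangle\le\Gamma_n^2\mu(\phi^2/G)/n$, and Lenglart's inequality bounds the first term. By Cauchy–Schwarz and $\int_t^BG\,dF\le H(t)$, the second is at most $\Gamma_n\{\mu(\phi^2/G)H(Y_{(n)})\}^{1/2}$ in modulus. Here $H(Y_{(n)})=O_{\mathbb P}(1/n)$.

For $N<n$, condition on the unordered sample. The group is a simple random sample from it. So $\mu_N(\phi)$ has the full-data integral as conditional mean, and conditional variance at most
$$\frac{\Gamma_n^2}{Nn}\sum_{i=1}^n\frac{\delta_i\phi(Y_i,X_i)^2}{G(Y_i)^2}=O_{\mathbb P}\big(\mu(\phi^2/G)/N\big).$$

(c) For $x\ge x_0$, write $\phi_N=\phi'+\phi''$ with $\phi'=\phi_N1_{s/G\le x}$. By (A3), $\mu(\phi'^2/G)\le cU(x)$ and $\mu(|\phi''|)\le cJ(x)$. Apply (b) to $\phi'$, and Lemma 1(b) with Markov's inequality to $\phi''$. Choose $x$ to attain $e_N$ within a factor 2. ∎

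### 6.2 Local form of the criterion

By Lemma 2(a) and convexity, $L_N\to L$ uniformly on compact sets. Hence $\tilde\beta\to\beta^*$ and $L_N(\tilde\beta)\to L^*$. Call a positive, possibly random, sequence $h\to0$ *admissible* if
$$Q_N(u):=h^{-2}\{L_N(\tilde\beta+hu)-L_N(\tilde\beta)\}\to\tfrac12u^\top Du$$
uniformly on compact sets. Suppose that, for some $\beta_N$, some $\xi=O_{\mathbb P}(h)$ and every fixed $u$,
$$L_N(\beta_N+hu)-L_N(\beta_N)=hu^\top\xi+\tfrac12h^2u^\top Du+o_{\mathbb P}(h^2). \tag{9}$$
The convexity lemma, applied after subtracting the linear term, makes (9) uniform on compact sets. It follows that $\tilde\beta=\beta_N-D^{-1}\xi+o_{\mathbb P}(h)$ and that $h$ is admissible.

**Lemma 3.** *Assume (A1)–(A3).*

*(a) If $h\to0$ is deterministic and $e_N=o(h)$, then (9) holds with $\beta_N=\beta^*$ and $\xi=0$.*

*(b) Assume (A4), and let $h\to0$ be $\mathcal G$-measurable with $V=O_{\mathbb P}(h^2)$. Then (9) holds with a $\mathcal G$-measurable $\beta_N$ and*
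$$\xi=\mu_N(\psi_{\beta^*})-\mathbb E[\mu_N(\psi_{\beta^*})\mid\mathcal G]=O_{\mathbb P}(\sqrt V).$$
*Under (1), $\beta_{N,\mathcal A^c}=0$ with probability tending to one.*

**Proof.** (a) Apply Lemma 2(c) to $(\ell_{\beta^*+hu}-\ell_{\beta^*})/(h\|u\|)$ and use (A2).

(b) Given $\mathcal G$, the $X_i$ are independent, and for $\delta_i=1$ the law of $X_i$ is that of $X$ given $T=Y_i$. Let $\beta_N$ minimize
$$\bar L_N(\beta)=\mathbb E[L_N(\beta)\mid\mathcal G]=\sum W_i\bar\ell(Y_i,\beta).$$
By Lemma 2(a), $\beta_N\to\beta^*$. Apply the same lemma to the Hessian of $\bar\ell$ at $\beta^*$ and to its oscillation on small balls. By (A4), $\nabla^2\bar L_N\to D$ uniformly on shrinking balls around $\beta^*$. So $\beta_N$ is the unique minimizer with probability tending to one, and
$$\bar L_N(\beta_N+hu)-\bar L_N(\beta_N)=\tfrac12h^2u^\top Du+o_{\mathbb P}(h^2). \tag{10}$$

For $\phi\ge0$, splitting at $t_0$ gives
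$$\sum W_i^2\,\mathbb E[\phi\mid T=Y_i]\le V\sup_{t_0<t<B}\frac{\mathbb E[\phi\mid T=t]}{s(t)^2}+\frac{\Gamma_n}{NG(t_0)}\big(\mathbb E[\phi;T\le t_0]+o_{\mathbb P}(1)\big). \tag{11}$$
With $\phi=\Psi^2$ this yields $\xi=O_{\mathbb P}(\sqrt V)$.

When $\beta_N$ and $\beta_N+hu$ are within $\eta$ of $\beta^*$, convexity gives
$$|\ell_{\beta_N+hu}-\ell_{\beta_N}-hu^\top\psi_{\beta^*}|\le h\|u\|\Delta_\eta .$$
Use (11) with $\phi=\Delta_\eta^2$ and let $\eta\to0$. The $\mu_N$-integral of this remainder has conditional variance $o_{\mathbb P}(h^2V)$, so it is within $o_{\mathbb P}(h^2)$ of its conditional mean. Together with (10), this is (9).

Under (1), Jensen's inequality gives $\bar L_N(\beta)\ge\bar L_N(\beta_{\mathcal A}+\Pi^\top\beta_{\mathcal A^c},0)$. Uniqueness of $\beta_N$ gives the last claim. ∎

**Lemma 4.** *Assume (A1)–(A3) and $a\to0$.*

*(a) $\mathbb P(\mathcal A\subset\hat{\mathcal A})\to1$.*

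*(b) If $h$ is admissible, $h^2=O_{\mathbb P}(a)$ and $\tilde\beta_{\mathcal A^c}=o_{\mathbb P}(h)$, then $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(c) If $h$ is admissible and $a\le h^2$, then $\|\hat\beta-\tilde\beta\|\le M\sqrt a+o_{\mathbb P}(h)$, where $M^2=2pL^*/\lambda_{\min}(D)$.*

**Proof.** The estimator $\tilde\beta$ solves (2) for $\lambda=0$, so
$$L_N(\hat\beta)-L_N(\tilde\beta)\le p\,a\,L_N(\tilde\beta).$$
By convexity $\hat\beta\to\beta^*$, which proves (a). In case (c), the same inequality shows that $\hat u=(\hat\beta-\tilde\beta)/h$ is $O_{\mathbb P}(1)$. It then gives $\frac12\hat u^\top D\hat u\le pL^*a/h^2+o_{\mathbb P}(1)$, which proves (c).

For (b), let $\beta=\tilde\beta+hu$ solve (2) with $\lambda=Nh^2$. Comparison with $(\tilde\beta_{\mathcal A},0)$ gives
$$Q_N(u)\le Q_N(0,-\tilde\beta_{\mathcal A^c}/h)+h\sum_{j\in\mathcal A}\frac{|u_j|}{|\tilde\beta_j|}\le o_{\mathbb P}(1)\,(1+\|u\|).$$
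By convexity $u=o_{\mathbb P}(1)$. The optimality conditions for (2) imply:
$$\beta_j\ne0\ \Longrightarrow\ \text{some subgradient of $Q_N$ at $u$ has $j$th coordinate of modulus }\frac{\lambda}{Nh|\tilde\beta_j|}. \tag{12}$$
The subgradients of $Q_N$ on a compact set are $O_{\mathbb P}(1)$, whereas $h/|\tilde\beta_j|\to\infty$ for $j\in\mathcal A^c$. So $\beta$ has support $\mathcal A$ with probability tending to one, and its criterion is $1+a(|\mathcal A|+o_{\mathbb P}(1))$. A vector with larger support has criterion at least $1+a(|\mathcal A|+1)$. Conclude by (a). ∎

### 6.3 Selection results

**Proof of Theorem 2.** (i) We have
$$J(x)=\int_{(x,\infty)}\frac{dU(y)}y\le\int_x^\infty \frac{U(y)}{y^2}\,dy=o\Big(\frac{\log x}x\Big).$$
Taking $x=N$ gives $e_N^2=o((\log N)/N)$. Apply Lemmas 3(a) and 4(b) with $h^2=(\log N)/N$.

(ii) Take $x_l\to\infty$ with $U(x_l)/\log x_l$ bounded below, and $N=\lceil x_l^4\rceil$. Along this sequence, for some $\eta>0$,
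$$U(N^{1/4})\ge\eta\log N. \tag{13}$$
We prove a statement that will also serve for Theorem 5. Under (13), for every $j\in\mathcal A^c$ and $\epsilon>0$ there is $\epsilon'>0$ with
$$\liminf\ \mathbb P\big\{\mathbb P(j\in\hat{\mathcal A}\mid\mathcal G)\ge\epsilon'\big\}\ge1-\epsilon. \tag{14}$$

Put $h^2=\max(V,a)$ and $\Sigma=(D^{-1}\xi)_j$. By Lemmas 3(b) and 4(c),
$$j\notin\hat{\mathcal A}\ \Longrightarrow\ |\Sigma-\beta_{N,j}|\le M\sqrt a+o_{\mathbb P}(h). \tag{15}$$
Given $\mathcal G$, $\Sigma$ is a sum of independent centred terms. By (A3) and (A5), a term with $Y_i>t_0$ has variance at least $(W_is(Y_i))^2/c$ and fourth moment at most $c(W_is(Y_i))^4$. To bound the probability that $\Sigma$ falls in an interval of given length, it suffices to do so for a sub-sum, uniformly in the position of the interval.

*First sub-sum.* Let $\Sigma_1$ consist of the terms with $Y_i>t_0$. The nonzero $W_is(Y_i)$ are nondecreasing in $Y_i$, so
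$$\frac1V\sum_{Y_i>t_0}W_i^2s(Y_i)^2\ge\frac{\mu_N(s1_{t>t_0})}{\mu_N(s)},$$
which has a positive limit. With probability tending to one, $\Sigma_1$ therefore has conditional variance at least $V/c$ and fourth moment at most $cV^2$. The Paley–Zygmund inequality, applied to $(\Sigma_1-y)^2$, gives a constant $\epsilon_1\in(0,1)$ such that
$$\inf_y\mathbb P\big(|\Sigma_1-y|>2\epsilon_1\sqrt V\mid\mathcal G\big)\ge\epsilon_1 .$$
Let $M_1=\max(1,M/\epsilon_1)$. If $V\ge M_1^2a$, then $M\sqrt a+\epsilon_1h\le2\epsilon_1\sqrt V$.

*Second sub-sum.* If $V<M_1^2a$, then $M\sqrt a+\epsilon_1h\le(M+M_1)\sqrt a$. Let $\Sigma_2$ consist of the terms with $Y_i>t_0$ and $\zeta_i\le N^{1/4}$. By (13) and Chernoff's bound, their $\zeta_i^2$ sum to at least $\frac\eta4N\log N$ with probability tending to one.

Choose $\Gamma$ with $\mathbb P(\Gamma_n\le\Gamma)\ge1-\epsilon$. On these events $\Sigma_2$ has conditional variance at least $(\log N)/(c\Gamma^2N)$, and each of its coefficients $W_is(Y_i)$ is at most $\Gamma N^{-3/4}$. Its Lyapunov ratio therefore tends to zero uniformly. By the Berry–Esseen theorem and (4), there is $\epsilon_2>0$, depending on $\Gamma$, with
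$$\inf_y\mathbb P\big(|\Sigma_2-y|>(M+M_1)\sqrt a\mid\mathcal G\big)\ge\epsilon_2 .$$

In either case,
$$\mathbb P\big(|\Sigma-\beta_{N,j}|>M\sqrt a+\epsilon_1h\mid\mathcal G\big)\ge\min(\epsilon_1,\epsilon_2).$$
The conditional probability that the remainder in (15) exceeds $\epsilon_1h$ is $o_{\mathbb P}(1)$. This proves (14), and hence (ii). ∎

**Proof of Theorem 3.** *Step 1: the size of $V$.* Since $U$ is slowly varying, $x^2\mathbb P(\zeta>x)=o(U(x))$ (Feller, 1971, Section VIII.9). Thus $\max_i\zeta_i^2=o_{\mathbb P}(N\log N)$.

Keeping only the $\zeta_i\le\epsilon\sqrt{N\log N}$, the variable $\sum\zeta_i^2/(N\log N)$ has mean tending to $\kappa/2$ and variance at most $c\epsilon^2$. Hence $\sum\zeta_i^2/(N\log N)\to\kappa/2$.

For fixed $r$, only $O_{\mathbb P}(1)$ observations exceed $t_r$. By Lemma 1(b) they contribute $o_{\mathbb P}(N\log N)$, both to $\sum\zeta_i^2$ and to $N^2V$. Apply Lemma 1(a) to the other observations, and let $r\to\infty$ and then $\epsilon\to0$. We obtain
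$$\frac{NV}{\log N}\to\frac\kappa2,\qquad \max_iW_i^2s(Y_i)^2=o_{\mathbb P}(V). \tag{16}$$

*Step 2: the unpenalized estimator.* The function $L$ is invariant under permutations and sign changes of $\beta_{\mathcal A^c}$, so $D=\mathrm{diag}(D_{\mathcal A},dI_q)$. Also (1) holds with $\Pi=0$. With $h^2=a$, Lemma 3(b) gives $\tilde\beta_{\mathcal A^c}=-\xi_{\mathcal A^c}/d+o_{\mathbb P}(h)$.

For fixed $t<B$, the terms of $\xi$ with $Y_i\le t$ have conditional variance $O_{\mathbb P}(1/N)=o_{\mathbb P}(V)$. So the conditional covariance of $\xi_{\mathcal A^c}$ is $V(\sigma^2I_q+o_{\mathbb P}(1))$. By (A3) and (16), Lyapunov's condition holds for the terms with $Y_i>t_0$. Therefore the conditional law given $\mathcal G$ of
$$z_N=\sqrt{d/(2L^*)}\ \tilde\beta_{\mathcal A^c}/h$$
converges in probability to $\mathcal N(0,\theta I_q)$.

*Step 3: the selected set.* For $z\in\mathbb R^q$, define $\chi_j$, $\Phi_k$ and $k^*$ from the squares $z_j^2$. Call $z$ regular if these squares are distinct and nonzero and $k^*$ is unique. In that case let $\mathcal E(z)$ be the set of indices of the $k^*$ largest squares.

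For $k\neq k'$, $\Phi_k-\Phi_{k'}$ is a nonzero constant plus a homogeneous function of degree two. It vanishes at most once on each ray. So the regular points form an open set of full measure, on which $\mathcal E$ is locally constant. We claim that
$$\mathbb P\big(\hat{\mathcal A}=\mathcal A\cup\mathcal E(z_N)\big)\to1. \tag{17}$$
With probability arbitrarily near one, $z_N$ lies in a compact set of regular points. It therefore suffices to prove the equality eventually along any deterministic sequence such that $z_N$ tends to a regular $z$, $h\to0$, $\tilde\beta\to\beta^*$, $L_N(\tilde\beta)\to L^*$, and $Q_N$ converges to $\frac12u^\top Du$ uniformly on compact sets.

Write $\lambda=2Nh^2L^*\gamma$, $\beta=\tilde\beta+hu$ and $y=\sqrt{d/(2L^*)}\,\beta_{\mathcal A^c}/h$. For bounded $\gamma$, the objective (2), divided by $h^2L^*$ and shifted by a constant, converges locally uniformly to
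$$\frac{u_{\mathcal A}^\top D_{\mathcal A}u_{\mathcal A}}{2L^*}+\sum_j(y_j-z_j)^2+2\gamma\sum_j\frac{|y_j|}{|z_j|}.$$
Its unique minimizer is $u_{\mathcal A}=0$, $y_j=z_j(1-\gamma/z_j^2)_+$. The criterion (3), after subtracting $1+a|\mathcal A|$ and dividing by $a$, is then
$$\sum_j\min\big(z_j^2,\gamma^2/z_j^2\big)+\#\{j\in\mathcal A^c:\beta_j\ne0\}+o(1). \tag{18}$$

Fix $\gamma\in(\chi_{k+1},\chi_k)$, with $\chi_0=\infty$. The $k$ coordinates with $z_j^2>\gamma$ are eventually nonzero. For the others, the optimality inequality of the limit problem is strict. Subgradients of $Q_N$ converge to the gradient of its limit (Rockafellar, 1970, Theorem 24.5), so (12) makes these coordinates eventually zero. Letting $\gamma\downarrow\chi_{k+1}$, we see that the minimum of the normalized criterion has upper limit at most $\min_k\Phi_k=\Phi_{k^*}$.

Conversely, take a subsequence along which $\hat{\mathcal A}=\mathcal A\cup\mathcal E'$ is constant and the selected $\gamma$ converges in $[0,\infty]$.

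- Suppose that the limit lies in $[\chi_{k+1},\chi_k)$. Then $\mathcal E'$ contains the indices of the $k$ largest squares, and the limit of (18) is at least $\Phi_k+|\mathcal E'|-k$. This forces $k=k^*$ and $\mathcal E'=\mathcal E(z)$.
- Suppose that the limit is infinite. By Lemma 4(c), $u$ is bounded, so (12) gives $\mathcal E'=\emptyset$. The normalized criterion then has lower limit at least $\sum z_j^2=\Phi_0$, which forces $k^*=0$.

This proves (17). With Step 2 and symmetry, it gives the limit law and also
$$\mathbb P(j\in\hat{\mathcal A}\mid\mathcal G)\to\pi,\qquad j\in\mathcal A^c. \tag{19}$$
Finally, $k^*=0$ if $\sum\chi_j<1$ and $k^*\ge1$ if $\sum\chi_j>q$. Hence $0<\pi<1$. ∎

**Proof of Theorem 4.** (i) Here $N=n$ and $\mu(\phi)=\mathbb E\phi$. We have $V_n^+\to0$, by Lemma 2(a) and
$$\hat S(Y_{(n)})\,s(Y_{(n)})\le\Gamma_n\int_{Y_{(n)}}^\infty s\,dF\to0 .$$
Choose the random integer $l$ so that $h=2^{-l}$ satisfies $h^2\le a<4h^2$. Then
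$$l\to\infty,\qquad l=O_{\mathbb P}(\log m_n^+),\qquad h\ge\tfrac12\sqrt{V_n^+\log m_n^+}.$$

Let $g_v=\ell_{\beta^*+v}-\ell_{\beta^*}-v^\top\psi_{\beta^*}$. Since $X$ is bounded, $|g_v|\le c\|v\|$ for $\|v\|\le1$. Fix $u$. For every large integer $l'$, apply Theorem 1 to a multiple of $g_{2^{-l'}u}$, with $r=\sqrt{l'}$. The error probabilities are summable in $l'$, uniformly in $n$. As $l\to\infty$, with probability tending to one,
$$|(\mu_n-\mu)(g_{hu})|\le c\,h\,l^{1/4}\sqrt{V_n^+}=o_{\mathbb P}(h^2).$$

On $(t_0,B)$ we have $\|\psi_{\beta^*}\|\le cs$. Use Theorem 1 there and Lemma 2(b) on $(0,t_0]$. Since $V_n^+\ge1/n$, this gives
$$(\mu_n-\mu)(\psi_{\beta^*})=O_{\mathbb P}\big(\sqrt{V_n^+}\big)=o_{\mathbb P}(h).$$
With (A2), we obtain (9) with $\beta_N=\beta^*$ and $\xi=0$. Lemma 4(b) concludes.

(ii) Fix $r\ge1$ and let $x_N=\sup\{x:NU(x)\ge rx^2\}$. The function $U$ is nondecreasing and $U(x)\le x\mathbb E\zeta$. Hence $x_N$ is finite, $x_N\to\infty$ and $NU(x_N)=rx_N^2$. The assumption on $J$ gives
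$$e_N\le(1+c\sqrt r)\sqrt{U(x_N)/N}.$$
By Chernoff's bound, $\sum\zeta_i^21_{\zeta_i\le x_N}\ge NU(x_N)/2$ with probability at least $1-e^{-r/8}$. On this event $V\ge U(x_N)/(2N\Gamma_n^2)$. Since $r$ is arbitrary, $e_N^2=O_{\mathbb P}(V)$.

Now $mV\to F(B)^2$, so $a\to0$ and $h^2:=e_N^2\log(1/e_N^2)=O_{\mathbb P}(a)$. Apply Lemmas 3(a) and 4(b).

(iii) Take $h^2=a$. Then $h\to0$ and $V=o_{\mathbb P}(h^2)$. Lemma 3(b) gives $\tilde\beta_{\mathcal A^c}=o_{\mathbb P}(h)$, and Lemma 4(b) applies. ∎

**Proof of Theorem 5.** The sets $\hat{\mathcal A}^{(k)}_n$ are identically distributed, and they are independent given $\mathcal G$. Let $\hat\pi_j$ be the fraction of groups that select $j$. Its conditional variance is at most $1/K$, so
$$\hat\pi_j=\frac1K\sum_{k=1}^K\mathbb P\big(j\in\hat{\mathcal A}^{(k)}_n\mid\mathcal G\big)+o_{\mathbb P}(1). \tag{20}$$
For $j\in\mathcal A$, Lemma 4(a) and Markov's inequality give $\hat\pi_j\to1$. Now let $j\in\mathcal A^c$.

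(i) Condition (13) holds for all large $N$. By (14) and Markov's inequality, at least half of the terms in (20) are at least $\epsilon'$, with probability at least $1-2\epsilon-o(1)$. With the same probability, $\hat\pi_j>\epsilon'/4>w/K$. Since $\epsilon$ is arbitrary, the claim follows.

(ii) By (19) and boundedness, the terms in (20) converge to $\pi$ in mean. Hence $\hat\pi_j\to\pi$.

(iii) The proofs of Theorem 4(ii) and (iii) were given for a group. Theorem 4(i) applies directly to a group that uses its own Kaplan–Meier estimator. Thus $\mathbb E\hat\pi_j\to0$, and Markov's inequality concludes. ∎
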